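# A short proof of the sparse zone rate in anisotropic multiindex denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kerkyacharian, Lepski and Picard showed that their kernel estimator with a locally selected multi-bandwidth is minimax adaptive over anisotropic Besov balls in the sparse zone. We give a short, self-contained proof of their theorem, for the same estimator and the same thresholds. It covers the boundary of the zone and integrability indices equal to 1.

No embedding theorem, maximal inequality or earlier risk bound is needed. We telescope the bias along the lattice of dyadic bandwidths and count the increments which can be large. The risk is then bounded by a sum over one integer, from which the sparse, boundary and dense rates are all read off.

**Key words and phrases:** nonparametric estimation, white noise model, anisotropic Besov spaces, local bandwidth selection, sparse zone, minimax adaptation

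## 1 Introduction

The purpose of this paper is to simplify the proof of the main theorem of Kerkyacharian, Lepski and Picard [3]. One observes

$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D=[0,1]^d,$$

where $W$ is a Gaussian white noise and $f$ has regularity $s_i$, measured in $L_{p_i}$, in the direction $i$. The loss is measured in $L_p$. The estimator, introduced in [2], selects a multi-bandwidth at each point. The theorem of [3] bounds its risk in the region

$$1\le p_i\le p<\infty,\qquad \sum_{i=1}^d\frac1{s_ip_i}<1,\qquad \sum_{i=1}^d\frac1{s_i}\Big(\frac p{p_i}-1\Big)\ge2 .$$

The proof in [3] takes three results from [2]: the existence of a local oracle multi-index, a local risk bound, and the risk bound in the dense zone. It applies Nikolskii's embedding theorem [7] twice. It then splits a $d$-fold sum according to vanishing coordinates and sign patterns, and bounds the pieces by weighted geometric means.

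The closest later proofs are those of Goldenshluger and Lepski [1] and of Lepski and Willer [6], for related selectors in density models. They integrate over the levels of the local error and choose one bandwidth for each level, and we borrow this plan. In [1] the bias is handled by the embedding theorem and the strong maximal theorem. The latter fails in $L_1$. Accordingly, the sharp anisotropic bounds of [1] and [6] assume that every $p_i>1$, and [1] loses a logarithmic factor otherwise. Lepski [4] treats the white noise model for a wider range of parameters, but with a different, global selector, whose analysis requires upper functions for $L_p$ norms of Gaussian fields.

Our simplification lies in the treatment of the bias. The difference of two kernel smoothers at neighbouring bandwidths satisfies an $L_{p_i}$ bound and an $L_\infty$ bound, both by Young's inequality. The first shows that this difference is large only on a small set. The second shows that, for all but a few bandwidths, it is nowhere large. A union bound over these few bandwidths replaces both the embedding theorem and the maximal theorem. It makes no distinction between $p_i=1$ and $p_i>1$, and it does not use the condition $p_i\le p$.

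Section 2 describes the balls and the estimator, and states the upper and lower bounds. Section 3 proves the upper bound, which is the main result. Section 4 proves the lower bound, so that the proof of minimax adaptivity is complete.

## 2 The procedure and its rates

### 2.1 Anisotropic Besov balls

Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$ and let $\mu$ be Lebesgue measure. Write $\Delta_yf=f(\cdot+y)-f$, and $\Delta_y^l$ for the $l$-th iterate. Fix $\mathbf s\in(0,\infty)^d$, $\mathbf p\in[1,\infty)^d$, $M>0$ and an integer $l>\max_i s_i$.

**Definition 1.** *The ball $B^{\mathbf s}_{\mathbf p,\infty}(M)$ consists of the measurable functions $f$ on $\mathbb R^d$ which vanish outside $\mathcal D$ and satisfy*

$$\|\Delta^l_{he_i}f\|_{p_i}\le M|h|^{s_i},\qquad h\in\mathbb R,\quad i=1,\dots,d .$$

Taking $h=2$ shows that these functions are integrable.

Throughout, $1\le p<\infty$ and $0<\varepsilon\le1/2$. Constants may depend on $d,p,\mathbf s,\mathbf p,M$ and the kernel, but never on $f$ or $\varepsilon$. The value of $C$ may change from line to line.

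### 2.2 The estimator

#### 2.2.1 Kernel estimates

Let $g$ be bounded and compactly supported on $\mathbb R$, with $\int g=1$. Put

$$g_l(z)=\sum_{q=1}^l\binom lq(-1)^{q+1}q^{-1}g(z/q),\qquad \mathcal K(t)=g_l(t_1)\cdots g_l(t_d),$$

so that $\int\mathcal K=1$. For $j\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, write $|j|=j_1+\dots+j_d$ and

$$\mathcal K_j(t)=2^{|j|}\mathcal K(2^{j_1}t_1,\dots,2^{j_d}t_d),\qquad \hat f_j(t)=\int_{\mathcal D}\mathcal K_j(t-v)\,X_\varepsilon(dv),\qquad f_j=\mathcal K_j*f .$$

The variable $\hat f_j(t)-f_j(t)$ is centred Gaussian, with variance at most $\varepsilon^2\|\mathcal K\|_2^2\,2^{|j|}$.

#### 2.2.2 Selection rule

Let $J$ be an integer with $2^{-J-1}\le\varepsilon^2\le2^{-J}$, and let $I=\{0,\dots,J\}^d$. Set

$$\lambda(j)=\|\mathcal K\|_2\,2^{|j|/2}\,\varepsilon\,(1+d\log\varepsilon^{-1})^{1/2},\qquad \Gamma=2d+(8+8dp)^{1/2}.$$

Minima and inequalities between multi-indices are taken coordinatewise. An index $j\in I$ is *admissible* at $t$ if

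$$|\hat f_{j\wedge m}(t)-\hat f_m(t)|\le\Gamma\lambda(m)\qquad\text{for all } m\in I\text{ with }|m|\ge|j| .\tag{1}$$

The index $\mathbf J=(J,\dots,J)$ is always admissible. Let $\hat j=\hat j(t)$ be an admissible index with $|\hat j|$ minimal, ties being broken by any measurable rule. The estimator of [2, 3] is

$$f^*_\varepsilon(t)=\hat f_{\hat j}(t).$$

### 2.3 Minimax rates

Put

$$\frac1{\bar s}=\sum_{i=1}^d\frac1{s_i},\qquad \theta=\sum_{i=1}^d\frac1{s_ip_i}.$$

The parameters of [3] are then

$$\delta=\frac2p-\theta+\frac1{p\bar s},\qquad K=1-\theta+\frac1{p\bar s},\qquad L=1-\theta+\frac1{2\bar s}.$$

#### 2.3.1 Upper bound

**Theorem 1.** *Assume that $\theta<1$, and let*

$$R_\varepsilon=\sup_{f\in B^{\mathbf s}_{\mathbf p,\infty}(M)}E_f\int_{\mathcal D}|f^*_\varepsilon(t)-f(t)|^p\,dt .$$

*If $\delta\le0$ (sparse zone), then*

$$R_\varepsilon\le C\big\{\varepsilon[\log\varepsilon^{-1}]^{1/2}\big\}^{Kp/L}\,[\log\varepsilon^{-1}]^{d\,\mathbf 1\{\delta=0\}}.\tag{2}$$

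*If $\delta>0$ (dense zone), then*

$$R_\varepsilon\le C\big\{\varepsilon[\log\varepsilon^{-1}]^{1/2}\big\}^{2\bar sp/(2\bar s+1)}\,[\log\varepsilon^{-1}]^{d-1}.\tag{3}$$

Some comments are in order.

- Inequality (2) is Theorem 1 of [3], without the hypothesis $p_i\le p$. For other estimators this hypothesis had already been removed in [1, 4, 6]. Inequality (3) is the bound that [3] takes from [2]. Here it is a by-product.

- On the boundary $\delta=0$ we obtain the same power of the logarithm as [3]. In their own models, and when every $p_i>1$, [1] and [6] obtain the power 1.

- The proofs are easiest to read in terms of
$$\tau=\bar s(1-\theta)>0,\qquad p_*=\frac{2+1/\bar s}{\theta}>2,\qquad a_i=\frac{\tau+1/p_i}{s_i}>0 .$$
Direct substitution gives
$$\sum_{i=1}^d a_i=1,\qquad \delta=\frac\theta p\,(p_*-p),\qquad \frac{Kp}L=\frac{p\tau+1}{\tau+1/2},\qquad \frac{2\bar s}{2\bar s+1}=\frac{\tau+1/p_*}{\tau+1/2}.\tag{4}$$
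In particular the sparse zone is $p\ge p_*$.

#### 2.3.2 Lower bound

**Theorem 2.** *Assume that $\theta<1$. There is $c>0$ such that every estimator $\tilde f$ satisfies*

$$\sup_{f\in B^{\mathbf s}_{\mathbf p,\infty}(M)}E_f\int_{\mathcal D}|\tilde f(t)-f(t)|^p\,dt\ \ge\ c\,\big\{\varepsilon[\log\varepsilon^{-1}]^{1/2}\big\}^{Kp/L}.$$

**Remark.** This is the lower bound of [3]. Once $l$ is fixed, $f^*_\varepsilon$ does not depend on $\mathbf s,\mathbf p,M$. The two theorems therefore show that it is minimax adaptive when $\delta<0$. ◇

## 3 Proof of the upper bound

In this section $f\in B^{\mathbf s}_{\mathbf p,\infty}(M)$ and $\theta<1$. As in [6], we measure the bias by

$$B_j(t)=\sup_{m\in\mathbb N^d}|f_m(t)-f_{m\wedge j}(t)| .$$

The functions $f_{(n,\dots,n)}$ tend to $f$ in $L_1$, hence almost everywhere along a subsequence. So, outside a null set which we discard,

$$|f(t)-f_j(t)|\le B_j(t)\qquad\text{for all } j\in\mathbb N^d.\tag{5}$$

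### 3.1 Approximation properties

#### 3.1.1 Neighbouring bandwidths

**Lemma 1.** *There is a constant $A_0>0$ such that, for every $i$ and every $k\in\mathbb N^d$ with $k_i\ge1$,*

$$\|f_k-f_{k-e_i}\|_{p_i}\le A_0\,2^{-(k_i+1)s_i},\qquad \|f_k-f_{k-e_i}\|_\infty\le A_0\,2^{-(k_i+1)s_i}\,2^{|k|/p_i}.$$

*Proof.* Let $G_n\phi(t)=\int g_l(z)\,\phi(t-2^{-n}ze_i)\,dz$ be the smoothing in the direction $i$ alone. By the definition of $g_l$,

$$f-G_nf=(-1)^l\int g(z)\,\Delta^l_{-2^{-n}ze_i}f\,dz .$$

Minkowski's inequality gives $\|f-G_nf\|_{p_i}\le C2^{-ns_i}$.

Commuting operators satisfy the familiar identity $P-Q=P(\mathrm{Id}-Q)-Q(\mathrm{Id}-P)$. Take $P=G_{k_i}$ and $Q=G_{k_i-1}$, and then smooth in the other directions. This yields

$$f_k-f_{k-e_i}=\mathcal K_k*(f-G_{k_i-1}f)-\mathcal K_{k-e_i}*(f-G_{k_i}f).$$

Both bounds now follow from Young's inequality, because $\|\mathcal K_m\|_1=\|\mathcal K\|_1$ and $\|\mathcal K_m\|_{p_i'}=2^{|m|/p_i}\|\mathcal K\|_{p_i'}$, where $1/p_i+1/p_i'=1$. □

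#### 3.1.2 Level sets of the bias

For real $x,y\ge0$, define $j(x,y)\in\mathbb N^d$ and $u=u(x,y)$ by

$$j_i(x,y)=\Big\lfloor\frac{x+y/p_i}{s_i}\Big\rfloor,\qquad u=\frac{x-\tau y}{\bar s}.$$

This index is designed to give a bias of order $2^{-x}$ outside a set of measure about $2^{-y}$. Since $\sum_i(x+y/p_i)/s_i=x/\bar s+\theta y=y+u$, we have

$$y+u-d\le|j(x,y)|\le y+u .\tag{6}$$

The next proposition is the main step.

**Proposition 1.** *Let $A=dA_0/(2^\tau-1)$. For all $x,y\ge0$,*

$$\mu\{B_{j(x,y)}>A2^{-x}\}\le\begin{cases}0&\text{if }u\le0,\\ d\,\lceil u\rceil^{d-1}\,2^{-y}&\text{if }u>0.\end{cases}$$

*Proof.* For $n\ge0$ put $x_n=x+n\tau$, $y_n=y+n$ and $j^n=j(x_n,y_n)$. The value of $u$ is the same for all $n$, so $|j^n|\le y_n+u$ by (6). Moreover

$$j^n_i=\big\lfloor (x+y/p_i)/s_i+na_i\big\rfloor,\qquad 0<a_i\le1 .$$

Thus each coordinate of $j^n$ increases by 0 or 1 at each step, and tends to infinity.

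For $n\ge1$ and $1\le i\le d$, let

$$S_{n,i}=\{k\in\mathbb N^d:\ k\le j^n,\ k_i=j^n_i\ge1\}.$$

Let $T$ be the union of the sets

$$T_{n,i,k}=\{|f_k-f_{k-e_i}|>A_02^{-x_n}\},\qquad n\ge1,\quad 1\le i\le d,\quad k\in S_{n,i}.$$

*The bias is small outside $T$.* Fix $m\in\mathbb N^d$. The sequence $m\wedge j^n$ starts at $m\wedge j^0$ and equals $m$ for large $n$. Between $m\wedge j^{n-1}$ and $m\wedge j^n$, the $i$-th coordinate either stays fixed or moves from $j^n_i-1$ to $j^n_i$. Moving the coordinates one at a time takes at most $d$ steps, each of the form $k-e_i\to k$ with $k\in S_{n,i}$. Hence, outside $T$,

$$|f_m-f_{m\wedge j^0}|\le dA_0\sum_{n\ge1}2^{-x_n}=A2^{-x}.$$

Since $T$ does not depend on $m$, it contains $\{B_{j(x,y)}>A2^{-x}\}$.

*The set $T$ is small.* For $k\in S_{n,i}$ we have $(k_i+1)s_i\ge x_n+y_n/p_i$, so Lemma 1 gives

$$\|f_k-f_{k-e_i}\|_{p_i}\le A_02^{-x_n}\,2^{-y_n/p_i},\qquad \|f_k-f_{k-e_i}\|_\infty\le A_02^{-x_n}\,2^{(|k|-y_n)/p_i}.$$

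By the first bound and Markov's inequality, $\mu(T_{n,i,k})\le2^{-y_n}$. By the second, $T_{n,i,k}$ is a null set unless $|k|>y_n$.

If $|k|>y_n$, then $j^n-k$ has nonnegative integer coordinates whose sum is less than $u$, and its $i$-th coordinate is zero. There is no such vector when $u\le0$, and then $\mu(T)=0$. When $u>0$ there are at most $\lceil u\rceil^{d-1}$ of them, and

$$\mu(T)\le d\,\lceil u\rceil^{d-1}\sum_{n\ge1}2^{-y-n}=d\,\lceil u\rceil^{d-1}2^{-y}.\qquad\square$$

**Remark.** The case $u=0$ is a form of the embedding into a Hölder class. Telescoping combined with an inequality between different metrics is Nikolskii's classical route to such embeddings [7], and the $a_i$ are the usual exponents of that theory (see [8, (3.6)]). What we add is the count for $u>0$, which controls the supremum over $m$ without a maximal function. ◇

### 3.2 Local risk

The following is the usual comparison argument for Lepski's method, as in [5] and [2]. We give it in full, with the threshold $\Gamma$ of [3].

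**Proposition 2.** *If $j\in I$ and $B_j(t)\le\lambda(j)$, then $E_f|f^*_\varepsilon(t)-f(t)|^p\le C\lambda(j)^p$.*

*Proof.* We omit $t$. Put

$$\zeta_m=\frac{\hat f_m-f_m}{\lambda(m)},\qquad Z=\max_{m\in I}|\zeta_m|,\qquad \kappa=(2+2dp)^{1/2},$$

so that $\Gamma=2d+2\kappa$. By hypothesis, every $m\in I$ satisfies

$$|\hat f_m-\hat f_{m\wedge j}|\le\lambda(j)+2Z\lambda(m).\tag{7}$$

Suppose first that $Z\le\kappa$. Then (7) shows that $j$ is admissible, so $|\hat j|\le|j|$. Write

$$|\hat f_{\hat j}-f|\le|\hat f_{\hat j}-\hat f_{\hat j\wedge j}|+|\hat f_{\hat j\wedge j}-\hat f_j|+|\hat f_j-f| .$$

By (7), (1) and (5) respectively, the three terms are at most $(1+2\kappa)\lambda(j)$, $\Gamma\lambda(j)$ and $(1+\kappa)\lambda(j)$.

Suppose now that $Z>\kappa$. Apply (1) to $\hat j$ with $m=\mathbf J$, and note that $\lambda(\mathbf J)\le\varepsilon^{-d}\lambda(j)$. This gives

$$|\hat f_{\hat j}-f|\le|\hat f_{\hat j}-\hat f_{\mathbf J}|+|\hat f_{\mathbf J}-f_{\mathbf J}|+|f_{\mathbf J}-f_j|+|f_j-f|\le(\Gamma+Z+2)\lambda(\mathbf J)\le CZ\varepsilon^{-d}\lambda(j).$$

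Each $\zeta_m$ is centred Gaussian with variance at most $(1+d\log\varepsilon^{-1})^{-1}$. A standard normal variable $\xi$ satisfies $E|\xi|^p\mathbf 1\{|\xi|>z\}\le Cz^pe^{-z^2/2}$ for $z\ge1$. Taking $z=\kappa(1+d\log\varepsilon^{-1})^{1/2}$, we obtain

$$\varepsilon^{-dp}E_fZ^p\mathbf 1\{Z>\kappa\}\le\varepsilon^{-dp}\sum_{m\in I}E_f|\zeta_m|^p\mathbf 1\{|\zeta_m|>\kappa\}\le C(J+1)^d\,\varepsilon^{d(1+dp)-dp}\le C .$$

So this event also contributes at most $C\lambda(j)^p$. □

### 3.3 Proof of Theorem 1

Define the real number $w$ by

$$\lambda(0)=2^{d/2}A\,2^{-(\tau+1/2)w},\qquad\text{so that}\qquad 2^{-(\tau+1/2)w}\asymp\varepsilon[\log\varepsilon^{-1}]^{1/2}.\tag{8}$$

As $\varepsilon\to0$, $w/J\to1/(2\tau+1)<1$. Hence there is a constant $\varepsilon_0>0$ such that $1\le w\le J$ for $\varepsilon\le\varepsilon_0$.

We may assume that $\varepsilon\le\varepsilon_0$. Indeed, Proposition 1 with $x=y=0$, together with (5), gives $|f^*_\varepsilon-f|\le2A+\max_{m\in I}|\hat f_m-f_m|$ almost everywhere. So $R_\varepsilon$ is bounded for $\varepsilon_0\le\varepsilon\le1/2$.

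Let $N=\lfloor w/p_*\rfloor$. For $r=0,\dots,N$ take

$$x=\tau w+r,\qquad y=w-p_*r,\qquad j^{(r)}=j(x,y).$$

Then $y+u=x/\bar s+\theta y=w-2r$, and so $u=(p_*-2)r$. By (6), $w-2r-d\le|j^{(r)}|\le w-2r$. Therefore $j^{(r)}\in I$ and, by (8),

$$A\,2^{-\tau w-r}\le\lambda(j^{(r)})\le2^{d/2}A\,2^{-\tau w-r}.\tag{9}$$

Put $U_r=\{t\in\mathcal D: B_{j^{(r)}}(t)>\lambda(j^{(r)})\}$ for $0\le r\le N$, and $U_{N+1}=\mathcal D$. Then

$$\mu(U_0)=0,\qquad \mu(U_r)\le C\,r^{d-1}\,2^{p_*r-w}\quad(1\le r\le N+1).$$

For $r\le N$ this follows from Proposition 1 and (9). For $r=N+1$ it holds because $p_*(N+1)>w$.

Almost every $t\in\mathcal D$ belongs to $U_r\setminus U_{r-1}$ for some $1\le r\le N+1$: take the first $r$ with $t\in U_r$. At such a point Proposition 2 applies to $j^{(r-1)}$, and by (9) the local risk is at most $C2^{-p(\tau w+r)}$. Integrating over $t$ gives

$$R_\varepsilon\le C\,2^{-(p\tau+1)w}\sum_{r=1}^{N+1}r^{d-1}\,2^{(p_*-p)r}.\tag{10}$$

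By (4) and (8), the factor in front of the sum is of order $\{\varepsilon[\log\varepsilon^{-1}]^{1/2}\}^{Kp/L}$. Also $N+1\le C\log\varepsilon^{-1}$.

- If $\delta<0$, then $p>p_*$ and the sum is bounded by a constant.
- If $\delta=0$, then $p=p_*$ and the sum is at most $(N+1)^d$. This completes the proof of (2).
- If $\delta>0$, then $p<p_*$ and the sum is at most $C(N+1)^{d-1}2^{(1-p/p_*)w}$. Hence $R_\varepsilon\le C(N+1)^{d-1}2^{-p(\tau+1/p_*)w}$, which gives (3) by (4) and (8). □

## 4 Proof of Theorem 2

We use the disjoint bumps and the second moment argument of [3]. The verification is short because the dilation with exponents $a_i$ preserves the ball.

### 4.1 The family of functions

Let $F\ne0$ be a smooth function supported in $(0,1)^d$. It satisfies $\|\Delta^l_{he_i}F\|_{p_i}\le C\min(1,|h|^l)\le C|h|^{s_i}$. After multiplying $F$ by a small constant, we may assume that $F\in B^{\mathbf s}_{\mathbf p,\infty}(M)$ and $\|F\|_2\le1$.

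In this section $w>0$ denotes the solution of $2^{-(2\tau+1)w}=\varepsilon^2w\log2$, so that $w\asymp\log\varepsilon^{-1}$. Put

$$\phi(t)=2^{-\tau w}F(2^{a_1w}t_1,\dots,2^{a_dw}t_d).$$

Since $\sum_i a_i=1$ and $a_is_i=\tau+1/p_i$,

$$\|\Delta^l_{he_i}\phi\|_{p_i}\le2^{-(\tau+1/p_i)w}M\,|2^{a_iw}h|^{s_i}=M|h|^{s_i}.$$

The ball therefore contains $Q=\prod_i\lfloor2^{a_iw}\rfloor\ge2^{w-d}$ translates $\phi_1,\dots,\phi_Q$ of $\phi$ with disjoint supports. We have $\|\phi\|_2^2\le\varepsilon^2w\log2$. By (4), the number $\rho=\|\phi\|_p$ satisfies

$$\rho^p=\|F\|_p^p\,2^{-(p\tau+1)w}\asymp\big\{\varepsilon[\log\varepsilon^{-1}]^{1/2}\big\}^{Kp/L}.\tag{11}$$

### 4.2 The testing argument

Let $\Lambda_\nu=dP_{\phi_\nu}/dP_0$ and $\Lambda=Q^{-1}\sum_\nu\Lambda_\nu$. The Gaussian likelihood formula gives $E_0\Lambda_\nu\Lambda_{\nu'}=\exp(\varepsilon^{-2}\langle\phi_\nu,\phi_{\nu'}\rangle)$. Hence

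$$E_0\Lambda^2\le1+2^w/Q\le1+2^d .$$

Given an estimator $\tilde f$, let $\Omega=\{\|\tilde f\|_{L_p(\mathcal D)}\ge\rho/2\}$, and put $c_0=1/(4(1+2^d))$. If $P_0(\Omega)\ge c_0$, the risk at $f=0$ is at least $c_0(\rho/2)^p$. Otherwise, by the Cauchy–Schwarz inequality,

$$\frac1Q\sum_{\nu=1}^QP_{\phi_\nu}(\Omega)=E_0\Lambda\mathbf 1_\Omega\le\big((1+2^d)c_0\big)^{1/2}=\frac12 .$$

Then $P_{\phi_\nu}(\Omega^c)\ge1/2$ for some $\nu$. On $\Omega^c$ we have $\|\tilde f-\phi_\nu\|_{L_p(\mathcal D)}\ge\rho/2$, so the risk at $\phi_\nu$ is at least $\frac12(\rho/2)^p$. In both cases (11) gives the theorem. □
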